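# The exact exponent of convex optimization with erroneous oracles

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the number $T$ of queries needed to minimize a convex function $f:[0,1]^n\to[0,1]$ within an additive $\alpha$, when each value reported by the oracle may be off by $\epsilon$. We prove that $\ln T=(2\pi^2+o(1))\,n\epsilon^2/\alpha^4$, provided that $\alpha\to0$, $\epsilon=o(\alpha^3)$ and this exponent grows faster than $\ln n$. The proof combines a new hard instance with a matching algorithm. For constant $\alpha<1/2$ we determine the exponent within a factor of 12, and on the Euclidean ball we determine it exactly. On products of a fixed convex body, the constant $2\pi^2$ becomes eight times a Dirichlet eigenvalue.

## 1 Introduction

An algorithm that sees only approximate values of a convex function can compensate for the errors by asking more queries. We are interested in the price of doing so. For a convex body $K$, the model is as follows:

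- An **instance** is a convex function $f:K\to[0,1]$ together with an **absolute $\epsilon$-erroneous oracle**, that is, a Borel function $\tilde f:K\to[0,1]$ with $|\tilde f-f|\le\epsilon$.
- An algorithm, possibly adaptive and randomized, **succeeds** if it returns $\mathbf x\in K$ with $f(\mathbf x)\le\inf f+\alpha$. We write $T(K,\epsilon,\alpha)$ for the least number of queries to $\tilde f$ that gives success probability at least $2/3$ on every instance.

**Easy cases.** The center of the cube is within $1/2$ of the optimum, so only $\alpha<1/2$ is of interest. Errors of order $\alpha/n$ can be overcome with polynomially many queries [1].

**Affine instances.** Singer and Vondrák [16, Theorem 3.1] proved that on the cube, with $\epsilon=n^{-(1-\delta)/2}$, even accuracy $1/2-o(1)$ requires $e^{\Omega(n^\delta)}$ queries. They hide an affine function behind a constant one, and show that a query exposes it with probability at most $2e^{-n^\delta/24}$. With Hoeffding's inequality and rescaling, this approach gives the exponent $n\epsilon^2/(2\alpha^2)$, which is $2n^\delta$ at their parameters. It leaves open how much harder a general convex function can be, and whether any algorithm attains a bound of this kind.

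*Exactly how many queries does it take to overcome a given error?*

**Main Results.** In the following statements $n\to\infty$, and we assume
$$\epsilon=o(\alpha^3),\qquad \frac{n\epsilon^2}{\alpha^4\ln n}\to\infty. \tag{1}$$
This covers every constant $\alpha$ together with the errors $\epsilon=n^{-(1-\delta)/2}$, $0<\delta<1$, of [16].

- For the cube and $\alpha\to0$, however slowly (Theorems 3.2 and 3.3):
$$\ln T([0,1]^n,\epsilon,\alpha)=(2\pi^2+o(1))\,\frac{n\epsilon^2}{\alpha^4}.$$
- For the cube and every $\alpha\le 1/2-16\epsilon$: the ratio of $\ln T$ to $n\epsilon^2/\alpha^4$ lies between $27/16-o(1)$ and $2\pi^2+o(1)$ (Theorems 3.1 and 3.3). At the parameters of [16], an algorithm with $T$ queries reaches accuracy $1/2-16\epsilon$ with probability at most $2(T+1)e^{-27n^\delta}$.
- For $B^n$, where $B$ is any fixed convex body, and $\alpha\to0$: the first formula holds with $8\Lambda(B)$ in place of $2\pi^2$, where $\Lambda(B)$ is an affine-invariant Dirichlet eigenvalue (Theorem 4.1). This includes the assignment polytopes (Theorem 5.1).
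- For the Euclidean ball and every constant $\alpha<1/2$: we have $\ln T=(1+o(1))I(\alpha)n\epsilon^2$ for an explicit function $I$ (Theorem 4.2).

In particular, as $\alpha\to0$ the exponent of the cube is $\pi^2$ times that of the ball. We do not determine the exact constant on the cube for a fixed $\alpha$, and our upper bounds count queries, not running time. Some upper limit on $\epsilon$, as in (1), is necessary: when $\epsilon=\alpha/3$, a grid search needs only $(9/\alpha)^n$ queries.

### 1.1 Related work

Lower bounds for inexact values go back to Nemirovsky and Yudin [12]. Risteski and Li [15] studied Lipschitz functions on the ball with polynomial budgets. They showed that the tolerable error is $\max\{\alpha^2/\sqrt n,\alpha/n\}$ up to logarithmic factors. The idea of hiding the objective behind a growing function instead of a constant is theirs.

The closest work is by Pasechnyuk-Vilensky, Pavlov, Takáč and Gasnikov [14]. They show that on the ball, errors of order $\alpha^2\sqrt{\ln T/n}+\alpha\ln T/n$ defeat $T$ queries. Thus the order $n\epsilon^2/\alpha^4$ of our lower bounds is already known for that domain. Their algorithm tolerates errors of order $\alpha^2/\sqrt n$ and gains nothing from a larger budget, which leaves a gap of order $\sqrt{\ln T}$. The same tolerance is obtained for bounded functions on the ball in [13]. Our contributions are an algorithm that makes full use of a superpolynomial budget, and lower bounds that match it in the leading constant. For misspecified linear bandits, trade-offs involving $\sqrt{n/\ln T}$ appear in [11].

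We borrow several tools. The spherical belt in the proof of Theorem 3.1 is from [14]. Smoothing by random perturbation is classical [12, 6]. The density $\cos^2(\pi y/2)$, which has the least Fisher information on $[-1,1]$, and its tangent score function are familiar from statistics [9, 2], as is their connection with the Dirichlet problem. Claim 3.4 is an instance of the principle that importance sampling costs the exponential of the relative entropy [4]. Claim 3.5 uses a fixed point of mean shift [5].

## 2 Preliminaries

**Optimization and convexity.** The quantity $T(K,\epsilon,\alpha)$ is affine invariant, so we take the cube to be $[-1,1]^n$. Replacing $f$ by $1-f$ transfers all our results to concave maximization with absolute errors.

We use the normalized inner product $\langle\mathbf x,\mathbf y\rangle=\frac1n\sum_i x_iy_i$ and its norm $\|\cdot\|$. The *ball* is $\{\|\mathbf x\|\le1\}$, and it contains the cube. A function $V$ of one variable acts on vectors coordinatewise, and we write $\overline V(\mathbf u)=\frac1n\sum_iV(u_i)$. The derivative of a map $F$ in direction $\mathbf v$ is denoted $dF[\mathbf v]$.

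**Concentration bounds.** We use the inequalities of Hoeffding and Bernstein.

**Claim 2.1** ([3, Chapter 2]). *Let $X$ be a sum of independent centered random variables $X_i$ with $|X_i|\le b_i\le b$. Then for $z>0$,*
$$\Pr[|X|>z]\le2\exp\Big(-\frac{z^2}{2\sum_i b_i^2}\Big),\qquad \Pr[|X|>z]\le2\exp\Big(-\frac{z^2}{2\operatorname{Var}X+2bz/3}\Big).$$

In particular, for a uniformly random $\theta\in\{-1,1\}^n$ and a fixed $\mathbf w$,
$$\Pr\big[|\langle\theta,\mathbf w\rangle|>\tau\|\mathbf w\|\big]\le2e^{-n\tau^2/2}.\tag{2}$$

**Hiding a function.** The following argument is standard [16, 15, 14].

**Claim 2.2.** *Let $h:K\to\mathbb R$ be Borel, and let $f_\theta:K\to[0,1]$ be a random member of a finite family of Borel convex functions. Suppose that $\inf h>\inf f_\theta+\alpha+\epsilon$ for every $\theta$, and that $\Pr[|f_\theta(\mathbf x)-h(\mathbf x)|>\epsilon]\le p$ for every $\mathbf x\in K$. Then every algorithm with $T$ queries has success probability at most $(T+1)p$ on some instance.*

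*Proof.* Let the oracle return $h(\mathbf x)$, truncated to $[0,1]$, wherever $|f_\theta(\mathbf x)-h(\mathbf x)|\le\epsilon$. Elsewhere it returns $f_\theta(\mathbf x)$. Fix the randomness of the algorithm and run it on the truncation of $h$. This determines $T$ queries and an output, none of which depends on $\theta$. With probability at least $1-(T+1)p$, all these points satisfy $|f_\theta-h|\le\epsilon$. The actual run then produces the same output, whose value exceeds $\inf f_\theta+\alpha$. Averaging over the randomness of the algorithm proves the claim. $\square$

## 3 Optimization over the unit cube

We begin with an explicit lower bound that applies at every accuracy. We then strengthen it for small $\alpha$ using the geometry of the cube, and give the matching algorithm.

### 3.1 Hardness at every accuracy

For $0<\beta\le1/2$ define
$$b=\frac{1-\sqrt{1-3\beta^2}}3\in\big(0,\tfrac16\big],\qquad \varrho=b\sqrt{1-2b},\qquad I(\beta)=\frac1{2\varrho^2}.\tag{3}$$
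Then $\beta^2=2b-3b^2$. The quantity $\beta^4I(\beta)=(2-3b)^2/(2-4b)$ decreases from $2$ to $27/16$, and $I(1/2)=27$.

**Theorem 3.1.** *Let $K$ be the cube or the ball, let $0<\beta\le1/2$, and let $0<\alpha\le\beta-4\epsilon/\beta^2$. Every algorithm with $T$ queries has success probability at most $2(T+1)e^{-I(\beta)n\epsilon^2}$ on some instance.*

Under (1), with $\alpha\le 1/2-16\epsilon$, we may take $\beta=\min\{1/2,\alpha+4\epsilon/\alpha^2\}=(1+o(1))\alpha$.

*Proof.* Put $\sigma(z)=(\beta^2-z^2)/(2\varrho)$. On $[0,1/2)$, the derivative of $\sigma(z)/\sqrt{1-2z}$ has the sign of $3z^2-2z+\beta^2$. So this ratio is largest at $z=b$, where it equals 1. Hence
$$0\le\sigma(z)\le\sqrt{1-2z}\qquad(0\le z\le\beta).$$
Taking $z=0$ shows that $\tau:=\epsilon/\varrho$ is at most $2\epsilon/\beta^2$.

Let $\theta\in\{-1,1\}^n$ be uniformly random, and define:

- $N_\theta(\mathbf x)=\max\{\langle\mathbf w,\mathbf x\rangle:\|\mathbf w\|\le1,\ |\langle\mathbf w,\theta\rangle|\le\tau\}$;
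- $g_\theta(\mathbf x)=\max_{0\le z\le\beta}\,[z(1-\langle\theta,\mathbf x\rangle)+\sigma(z)N_\theta(\mathbf x)]$;
- $h(\mathbf x)=\max_{0\le z\le\beta}\,[z+\sigma(z)\|\mathbf x\|]$.

The function $g_\theta$ is convex and nonnegative, $g_\theta(\theta)\le\tau$, and $h\ge\beta$. For $\mathbf x\in K$ write $\mu=\langle\theta,\mathbf x\rangle$. We have $N_\theta(\mathbf x)\le\|\mathbf x-\mu\theta\|+\tau$ and $\mu^2+\|\mathbf x-\mu\theta\|^2\le1$. By Cauchy–Schwarz,
$$g_\theta(\mathbf x)\le\max_z\Big[z+\sqrt{z^2+\sigma(z)^2}\Big]+\tau\le1+\tau.$$

Fix $\mathbf x$. By (2), $|\mu|\le\tau\|\mathbf x\|$ except with probability $2e^{-n\tau^2/2}$, and in that case $N_\theta(\mathbf x)=\|\mathbf x\|$. The two expressions being maximized then differ by $z\mu$. Differentiating in $z$ shows that a maximizer of either one satisfies $z\|\mathbf x\|\le\varrho(1+\tau)$. Consequently
$$|g_\theta(\mathbf x)-h(\mathbf x)|\le\varrho\tau(1+\tau)=\epsilon(1+\tau).$$

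We apply Claim 2.2 to $g_\theta/(1+\tau)$ and $h/(1+\tau)$. The gap between their infima is at least $(\beta-\tau)/(1+\tau)\ge\beta-3\tau/2$. This exceeds $\alpha+\epsilon$, because $\alpha\le\beta-2\tau$ and $\epsilon\le\tau/6$. Finally, $n\tau^2/2=I(\beta)n\epsilon^2$. $\square$

### 3.2 The sharp lower bound

Theorem 4.2 will show that the exponent above is optimal on the ball. To do better we need functions that are bounded by 1 on the cube but not on the whole ball.

**Theorem 3.2.** *For every $\eta>0$ there is $c>0$ such that the following holds for all $n$. If $\alpha\le c$ and $\epsilon\le c\alpha^3$, then every algorithm with $T$ queries has success probability at most*
$$6(T+1)\exp\Big(-(1-\eta)\frac{2\pi^2n\epsilon^2}{\alpha^4}\Big)$$
*on some instance over the cube.*

The linear function $\langle\theta,\mathbf u\rangle$ has slope 1 in direction $\theta$, and at a fixed point of the cube its standard deviation can be $1/\sqrt n$. We replace it by a nonlinear function $M_\theta$ with almost the same slope and standard deviation at most about $1/(\pi\sqrt n)$. Its lack of convexity is absorbed by the function that hides it.

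*Proof.* It suffices to take $\eta\le1/10$ and obtain the factor $1-O(\eta)$. Below, $C$ denotes constants that depend only on $\eta$. Set
$$\omega=\frac{\pi}{2(1+2\eta)},\qquad2\sqrt\gamma=(1+7\eta)\alpha,\qquad\tau=\frac{\omega\epsilon}{\gamma}.$$
By the choice of $c$, both $\gamma$ and $\tau/\sqrt\gamma$ are as small as we wish in terms of $\eta$.

**Two scalar functions.** Let $\psi$ be smooth and compactly supported, with $\psi(u)=\tan(\omega u)$ for $|u|\le1+\eta$. On this interval $\psi'=\omega(1+\psi^2)$. We choose a smooth $V$ such that, with $W(u)=uV'(u)-V(u)$,
$$V(0)=V'(0)=0,\qquad 1/C\le V''\le C,\qquad V\le\eta\ \text{ on }[-1,1],\tag{4}$$
$$\psi'\ge\omega(1+\psi^2)-\eta\omega W\quad\text{everywhere}.\tag{5}$$
To do so, let $V''$ be $\eta$ plus a tall, even, nonnegative bump supported in $1<|u|<1+\eta$. Since $W(u)=\int_0^uyV''(y)\,dy$, this makes $W$ as large as we like for $|u|\ge1+\eta$, and (5) follows. Note that (4) gives $W(u)\ge u^2/C$.

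**The visible function.** For $a>0$ let
$$G(a,\mathbf x)=a+a\overline V(\mathbf x/a)+\gamma/a,\qquad h(\mathbf x)=\min_{a>0}G(a,\mathbf x).$$
On the cube, $2\sqrt\gamma\le h(\mathbf x)\le G(1,\mathbf x)\le1+\eta+\gamma$. At the minimizer $a$, with $\mathbf u=\mathbf x/a$, we have
$$\partial_aG=1-\overline W(\mathbf u)-\gamma/a^2=0.\tag{6}$$
Together with $a\le h(\mathbf x)$, this yields
$$\sqrt\gamma\le a\le2,\qquad\overline W(\mathbf u)\le1,\qquad\|\mathbf u\|\le C.\tag{7}$$

**The hidden perturbation.** For $\theta\in\{-1,1\}^n$ define
$$D(\mathbf u)=\omega\big(1+\|\psi(\mathbf u)\|^2\big),\qquad\xi(\mathbf u)=\frac{\psi(\mathbf u)}{D(\mathbf u)},\qquad M_\theta(\mathbf u)=\langle\theta,\xi(\mathbf u)\rangle,$$
$$G_\theta(a,\mathbf x)=G(a,\mathbf x)-2\gamma M_\theta(\mathbf x/a).$$
We always have $\|\xi\|\le1/(2\omega)$. Both $\langle\theta,\psi(\mathbf u)\rangle$ and $D(\mathbf u)$ are averages of functions of a single coordinate, and these functions are bounded together with their first two derivatives. As $D\ge\omega$, the quotient rule gives, uniformly in $n$, $\theta$ and $\mathbf u$,
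$$|dD[\mathbf v]|,\ \|d\xi[\mathbf v]\|,\ |dM_\theta[\mathbf v]|\le C\|\mathbf v\|,\qquad|d^2M_\theta[\mathbf v,\mathbf v]|\le C\|\mathbf v\|^2.\tag{8}$$

We claim that $G_\theta-\gamma/(2a)$ is jointly convex on $\{a\ge\sqrt\gamma\}$. Move $(a,\mathbf x)$ along a line at constant speed and put $\mathbf u=\mathbf x/a$, so that $\ddot{\mathbf u}=-2\dot a\dot{\mathbf u}/a$. The second derivative of $G-\gamma/(2a)$ is
$$\frac an\sum_iV''(u_i)\dot u_i^2+\frac{\gamma\dot a^2}{a^3}\ \ge\ \frac QC,\qquad\text{where }Q=a\|\dot{\mathbf u}\|^2+\frac{\gamma\dot a^2}{a^3}.$$
By (8), the second derivative of $2\gamma M_\theta(\mathbf u)$ has absolute value at most
$$C\gamma\Big(\|\dot{\mathbf u}\|^2+\frac{|\dot a|\,\|\dot{\mathbf u}\|}a\Big)\le C\sqrt\gamma\,Q.$$
Here we used $a\ge\sqrt\gamma$ for the first term and the AM–GM inequality for the second. The claim follows since $\gamma$ is small.

**The objective.** Let $F_\theta(\mathbf y)=\inf_{a\ge\sqrt\gamma}G_\theta(a,\mathbf y)$. Since $|G_\theta-G|\le C\gamma$, we have $0\le F_\theta\le1+2\eta$ on the cube. Define $g_\theta$ as the supremum of all affine functions $\ell$ such that
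$$\ell\le F_\theta\text{ on the cube},\qquad\ell(\theta)\le4\eta\sqrt\gamma.\tag{9}$$
Then $g_\theta$ is convex and Borel, $0\le g_\theta\le F_\theta$, and $g_\theta(\theta)\le4\eta\sqrt\gamma$.

**A fixed query.** Fix $\mathbf x$ in the cube, and let $a$ and $\mathbf u$ be as in (6). They do not depend on $\theta$. From now on $M_\theta$, $D$ and their derivatives are evaluated at $\mathbf u$. Put $\zeta=dM_\theta[\mathbf u]=\langle\theta,d\xi[\mathbf u]\rangle$. By (2), (4), (7) and (8), a uniformly random $\theta$ satisfies
$$|M_\theta|\le\frac\tau{2\omega},\qquad|\zeta|\le C\tau,\qquad|\langle\theta,V'(\mathbf u)\rangle|\le C\tau,\tag{10}$$
except with probability $6e^{-n\tau^2/2}$. Assuming (10), we construct a function $\ell$ that satisfies (9) and is almost tight at $\mathbf x$.

At $(a,\mathbf x)$ we have $\partial_aG_\theta=2\gamma\zeta/a$. The derivative of $G_\theta$ in $\mathbf x$ is the linear form
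$$A(\mathbf v)=\langle V'(\mathbf u),\mathbf v\rangle-\frac{2\gamma}a\,dM_\theta[\mathbf v].$$
Bound $G_\theta-\gamma/(2a)$ from below by its tangent plane, and keep the remaining term exactly. For $\rho a\ge\sqrt\gamma$ and $z=4a\zeta$, this gives
$$G_\theta(\rho a,\mathbf y)\ge G_\theta(a,\mathbf x)+A(\mathbf y-\mathbf x)+\frac\gamma{2a}\Big[z(\rho-1)+\rho+\frac1\rho-2\Big].$$
As $|z|\le1$, the bracket is at least $-(\sqrt{1+z}-1)^2\ge-z^2$. Using $a\le2$, we conclude that
$$\ell(\mathbf y):=G_\theta(a,\mathbf x)+A(\mathbf y-\mathbf x)-16\gamma\zeta^2\le F_\theta(\mathbf y).$$

It remains to bound $\ell(\theta)$. By (6),
$$G_\theta(a,\mathbf x)-A(\mathbf x)=a\big(1-\overline W(\mathbf u)\big)+\frac\gamma a+2\gamma(\zeta-M_\theta)\le\frac{2\gamma}a+C\tau.$$
By (5) and (7), $\overline{\psi'}(\mathbf u)\ge D-\eta\omega\ge(1-\eta)D$. Since $\theta_i^2=1$,
$$dM_\theta[\theta]=\frac{\frac1n\sum_i\theta_i\psi'(u_i)\theta_i-M_\theta\,dD[\theta]}{D}\ge1-\eta-C\tau.\tag{11}$$
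Adding $A(\theta)$ to the previous bound, we obtain
$$\ell(\theta)\le\frac{2\gamma}a(\eta+C\tau)+C\tau\le2\eta\sqrt\gamma+C\tau\le4\eta\sqrt\gamma.$$
Thus $\ell$ satisfies (9), and so $\ell(\mathbf x)\le g_\theta(\mathbf x)\le G_\theta(a,\mathbf x)$. It follows that
$$|g_\theta(\mathbf x)-h(\mathbf x)|\le\frac{\gamma\tau}\omega+C\gamma\tau^2\le(1+2\eta)\epsilon.$$

**Conclusion.** Apply Claim 2.2 to $g_\theta/(1+2\eta)$ and $h/(1+2\eta)$. The gap between their infima is at least
$$\frac{(1-2\eta)(1+7\eta)}{1+2\eta}\,\alpha>(1+\eta)\alpha\ge\alpha+\epsilon.$$
The exponent is
$$\frac{n\tau^2}2=\frac{2\pi^2n\epsilon^2}{(1+2\eta)^2(1+7\eta)^4\alpha^4}.\qquad\square$$

### 3.3 A matching algorithm

**Theorem 3.3.** *For every $\eta>0$ there are $c,C>0$ such that for all $n$, all $\alpha\le1/2$ and all $0<\epsilon\le c\alpha^3$,*
$$T([0,1]^n,\epsilon,\alpha)\le(n/\epsilon)^C\exp\Big((1+\eta)\frac{2\pi^2n\epsilon^2}{\alpha^4}\Big).$$

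Under (1) we eventually have $\epsilon\ge n^{-3/2}$, so the polynomial factor does not affect the leading term of $\ln T$.

The algorithm keeps a set of candidate minimizers. A step toward a true minimizer must decrease a smoothed version of $f$ at a certain rate, and one batch of queries can test this for many candidates at once. We follow a path of steps toward random candidates. Either the path ends at a good point, or a noticeable fraction of the candidates fail their tests.

Again it suffices to take $\eta\le1/10$ and obtain the factor $1+O(\eta)$. Write $B=[-1,1]$, $K=B^n$ and $\lambda=\pi^2/4$. Let $\varphi(y)=\cos(\pi y/2)$ on $B$, and $\varphi=0$ elsewhere. We will use only the following properties.

- **(P1)** The function $\varphi$ is Lipschitz, positive in the interior of $B$ and zero outside it. Its square is a probability density with mean zero.
- **(P2)** For all $u$, we have $\int(\varphi(y-u)-\varphi(y))^2dy\le\lambda|u|^2$. This follows from $\int(\varphi')^2=\lambda$.
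- **(P3)** Every random variable $X$ in $B$ has $\mathbb E|X-\mathbb EX|^2\le1$. In particular, $B$ has diameter at most 2.

Let $\mathbf Z$ have independent coordinates with density $\varphi^2$. For $t\ge1$ and $\mathbf y\in(t-1)K$, define
$$P(t,\mathbf y)=t\,\mathbb Ef\Big(\frac{\mathbf y+\mathbf Z}t\Big).$$
Define $\tilde P$ in the same way from $\tilde f$, so that $|\tilde P-P|\le t\epsilon$. Convexity gives, for $\mathbf v\in K$ and $s>0$,
$$f(\mathbf y/t)\le P(t,\mathbf y)/t,\qquad P(t+2s,\mathbf y+2s\mathbf v)\le P(t,\mathbf y)+2sf(\mathbf v).\tag{12}$$

**Claim 3.4.** *Let $s$ be small enough in terms of $\eta$, and put $\kappa=2\lambda(1+2\eta)^3ns^2$. Let $U$ be a finite set of vectors $\mathbf u$ with $\max_i|u_i|\le4s$, $\|\mathbf u\|\le(1+2\eta)s$ and $\mathbf y+\mathbf u\in(t-1)K$. With $C\epsilon^{-C}e^\kappa\ln(2|U|/p)$ queries one can estimate all the numbers $\tilde P(t,\mathbf y+\mathbf u)$, $\mathbf u\in U$, within $\eta t\epsilon$, except with probability $p$.*

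*Proof.* We first construct a sampling density for one coordinate. Let
$$E=\{y:\operatorname{dist}(y,B)\le4s,\ \varphi(y)\le\sqrt s\},\qquad q_0=\varphi^2+s^2\mathbb 1_E,\qquad q=q_0\Big/\!\int q_0.$$
By (P1), the measure of $E$ tends to zero with $s$. Hence $1\le\int q_0=1+o(s^2)$.

Fix $|u|\le4s$. The function $\varphi_u(y)=\varphi(y-u)$ vanishes wherever $q_0$ does. On $\{q_0>0\}$ put $z=\varphi_u/\sqrt{q_0}$, and let
$$\rho(z)=z^{2+2\eta}-1-(1+\eta)(z^2-1).$$
Then $\rho(1)=\rho'(1)=0$ and $\rho''(1)=4\eta(1+\eta)$. We consider two regions.

- On $E$ we have $|\varphi_u-\sqrt{q_0}|\le Cs$ and $\sqrt{q_0}\ge s$. So $z\le C$ and $q_0\rho(z)\le Cs^2$. This region contributes $o(s^2)$ to $\int q_0\rho(z)$.
- On the rest of $\{q_0>0\}$ we have $\sqrt{q_0}=\varphi>\sqrt s$. So $|z-1|\le C\sqrt s$ and $q_0\rho(z)\le(2\eta(1+\eta)+o(1))(\varphi_u-\varphi)^2$.

Since $\int q_0z^2=1\le\int q_0$, we have $\int q_0z^{2+2\eta}\le1+\int q_0\rho(z)$. With (P2) this yields, uniformly in $|u|\le4s$,
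$$\int q\,(\varphi_u^2/q)^{1+\eta}\le1+2\eta(1+\eta)\lambda|u|^2+o(s^2).$$

Now draw $\mathbf Y$ with independent coordinates of density $q$, and let $w_{\mathbf u}=\prod_i\varphi_{u_i}(Y_i)^2/q(Y_i)$. Multiplying the last bound over the coordinates gives $\mathbb Ew_{\mathbf u}^{1+\eta}\le e^{\eta\kappa}$ for small $s$.

Query $X=\tilde f((\mathbf y+\mathbf Y)/t)$. If this point lies outside $K$, then all the weights vanish, and we set $X=0$ without a query. We have $\mathbb E[Xw_{\mathbf u}]=\tilde P(t,\mathbf y+\mathbf u)/t$. Truncating the weight at $M=e^\kappa(2/(\eta\epsilon))^{1/\eta}$ changes this expectation by at most
$$M^{-\eta}\,\mathbb Ew_{\mathbf u}^{1+\eta}\le\eta\epsilon/2.$$
The variable $X\min\{w_{\mathbf u},M\}$ lies in $[0,M]$ and has second moment at most $M$. By Bernstein's inequality and a union bound, $\lceil12M(\eta\epsilon)^{-2}\ln(2|U|/p)\rceil$ independent samples estimate all these truncated expectations within $\eta\epsilon/2$, except with probability $p$. $\square$

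The cost of a test depends on the length of the shift, so we test only candidates that are close to their own mean.

**Claim 3.5.** *Every finite nonempty $S\subset K$ has a subset $S'$ with $|S'|\ge\eta|S|$ whose mean $\mathbf x$ satisfies $\|\mathbf v-\mathbf x\|\le1+\eta$ for all $\mathbf v\in S'$.*

*Proof.* Let $\mathbf x$ maximize
$$\Phi(\mathbf x)=\sum_{\mathbf v\in S}\max\{0,(1+\eta)^2-\|\mathbf v-\mathbf x\|^2\},$$
and let $S'$ consist of the points with a positive term. By (P3), $\Phi\ge2\eta|S|$ at the mean of $S$. Hence $|S'|\ge2\eta|S|/(1+\eta)^2\ge\eta|S|$. The quadratic $\sum_{\mathbf v\in S'}((1+\eta)^2-\|\mathbf v-\cdot\|^2)$ is at most $\Phi$ everywhere and equals it at $\mathbf x$. So $\mathbf x$ also maximizes this quadratic, which means that it is the mean of $S'$. $\square$

*Proof of Theorem 3.3.* Set
$$\beta=(1-3\eta)\alpha,\qquad s=2\epsilon/\beta^2,\qquad t_0=1+\eta,\qquad t_j=t_0+2sj.$$
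Let $m$ be the first index with $t_m\ge2/\beta$. Then $m=O(1/\epsilon)$. Both $s$ and $ms^2$ are $O(\epsilon/\alpha^3)$, so they are as small as we wish in terms of $\eta$.

Let $S_0=K\cap(\epsilon\mathbb Z)^n$. Take any $\mathbf z$ with $f(\mathbf z)\le\inf f+\epsilon/2$. On the set $(1-\epsilon/2)\mathbf z+(\epsilon/2)K$ we have $f\le\inf f+\epsilon$, and this set contains a point $\mathbf v^*\in S_0$.

Let $r$ be the largest radius with $\{|y|\le r\}\subseteq\eta B$; for the cube, $r=\eta$. Let $\chi$ be the nearest-point projection onto $\{|y|\le r\}$, and put $e(y)=y-\chi(y)$. The map $e$ is 1-Lipschitz.

**The algorithm.** We make one run for each level $L\in\epsilon\mathbb Z\cap[0,2]$. A run starts from $S=S_0$ and lasts $\lceil(4m/\eta)\ln(10|S_0|)\rceil$ rounds, or until $S$ is empty. A round has three steps.

1. Take $S'$ and $\mathbf x$ from Claim 3.5. Draw $\mathbf v_1,\dots,\mathbf v_m$ independently and uniformly from $S'$, and put
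$$\mathbf R=s\sum_{i=1}^m(\mathbf v_i-\mathbf x),\qquad\mathbf y_j=-\chi(\mathbf R)+2s\sum_{i\le j}\mathbf v_i\in(t_j-1)K\quad(0\le j\le m).$$
Record the point $\mathbf y_m/t_m$.

2. Write $\mathbf R(j,\mathbf v)$ and $\mathbf y_i(j,\mathbf v)$ for the same vectors computed with $\mathbf v$ in place of $\mathbf v_j$. For $i\in\{j-1,j\}$,
$$\mathbf y_i(j,\mathbf v)-\mathbf y_i(j,\mathbf x)=\pm s(\mathbf v-\mathbf x)+e(\mathbf R(j,\mathbf v))-e(\mathbf R(j,\mathbf x)),\tag{13}$$
with the plus sign when $i=j$. All coordinates of these two vectors have magnitude at most $4s$. Call a pair $(j,\mathbf v)\in[m]\times S'$ *testable* if both vectors have norm at most $(1+2\eta)s$.

3. Put $\epsilon_j=\epsilon(t_{j-1}+t_j)$ and
$$\Gamma_j(\mathbf v)=\tilde P(t_j,\mathbf y_j(j,\mathbf v))-\tilde P(t_{j-1},\mathbf y_{j-1}(j,\mathbf v))-2sL.$$
Apply Claim 3.4 at the $2m$ base points $\mathbf y_{j-1}(j,\mathbf x)$ and $\mathbf y_j(j,\mathbf x)$. This estimates $\Gamma_j(\mathbf v)$ within $\eta\epsilon_j$ for every testable pair. Delete $\mathbf v$ from $S$ if for some $j$ its estimate exceeds $(1+\eta)\epsilon_j$.

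At the end we query all recorded points and return one with the least value of $\tilde f$.

Claim 3.4 is applied polynomially many times in $n/\epsilon$. We choose $p$ so that all estimates are accurate with probability at least $9/10$. The total number of queries is at most $(n/\epsilon)^Ce^\kappa$, where
$$\kappa=(1+O(\eta))\,\frac{8\lambda n\epsilon^2}{\alpha^4},\qquad 8\lambda=2\pi^2.$$

**The minimizer survives.** Consider a run with $f(\mathbf v^*)\le L\le f(\mathbf v^*)+\epsilon$. By (12), $\Gamma_j(\mathbf v^*)\le\epsilon_j$. So $\mathbf v^*$ is never deleted while the estimates are accurate. Call a point *good* if its value is at most $\inf f+\alpha-2\epsilon$. If a good point is recorded, the algorithm succeeds.

**A path without violations ends at a good point.** Call a testable pair $(j,\mathbf v)$ *violating* if $\Gamma_j(\mathbf v)>(1+2\eta)\epsilon_j$. When the estimates are accurate, such a $\mathbf v$ is deleted.

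By (P3), $\mathbb E\|\mathbf R\|^2\le ms^2$. Hence $\|\mathbf R\|\le\eta r/4$ with probability at least $1/2$. Suppose that this happens. Then at most an $\eta^2/4$ fraction of the coordinates have $|R_i|>r/2$. On all other coordinates, both $e(\mathbf R)$ and $e(\mathbf R(j,\mathbf x))$ vanish, because $2s\le r/2$. It follows that
$$\|e(\mathbf R)-e(\mathbf R(j,\mathbf x))\|\le2s\cdot\eta/2=\eta s.$$
By (13), every pair $(j,\mathbf v_j)$ is then testable. If none of these pairs is violating, the sum of the $\Gamma_j(\mathbf v_j)$ telescopes, and we get
$$\tilde P(t_m,\mathbf y_m)\le\tilde P(t_0,\mathbf y_0)+(t_m-t_0)L+(1+2\eta)\,\epsilon\,\frac{t_m^2-t_0^2}{2s}.\tag{14}$$
We have $\tilde P(t_0,\mathbf y_0)\le t_0$, $L\le\inf f+2\epsilon$ and $2/\beta\le t_m\le2/\beta+2s$. So (12) gives
$$f(\mathbf y_m/t_m)\le L+\epsilon+\frac{t_0}{t_m}+(1+2\eta)\frac{\epsilon t_m}{2s}\le\inf f+(1+2\eta)\beta+5\epsilon.$$
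As $(1+2\eta)\beta\le(1-\eta)\alpha$ and $7\epsilon\le\eta\alpha$, the recorded point is good.

**Progress.** Condition on everything before the round. Let $A_j$ be the set of $\mathbf v$ for which $(j,\mathbf v)$ is violating, and let $A=\bigcup_jA_j$. The set $A_j$ does not depend on $\mathbf v_j$. Therefore
$$\Pr[\mathbf v_j\in A_j]=\frac{\mathbb E|A_j|}{|S'|}\le\frac{\mathbb E|A|}{\eta|S|}.$$
The previous step now shows that
$$\frac12\le\Pr[\text{the recorded point is good}]+\frac{m\,\mathbb E|A|}{\eta|S|},$$
so one of the two terms on the right is at least $1/4$.

Let $X$ equal $|S|$ as long as all estimates have been accurate and no good point has been recorded, and let $X=0$ afterwards. In either case, a round multiplies $\mathbb EX$ by at most $1-\eta/(4m)$. At the end of the run, $\mathbb EX\le1/10$. If all estimates were accurate and no good point was recorded, then $X\ge1$, because $\mathbf v^*$ survives. Thus the algorithm fails with probability at most $1/10+1/10$. $\square$

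## 4 Optimization over other convex bodies

### 4.1 Products

Fix a convex body $B\subset\mathbb R^d$. For a positive semidefinite matrix $\Sigma$, let
$$\lambda(B,\Sigma)=\inf\Big\{\int\nabla\varphi^{\mathsf T}\Sigma\,\nabla\varphi\ :\ \varphi\in H_0^1(\operatorname{int}B),\ \int\varphi^2=1\Big\}.$$
This function of $\Sigma$ is concave, upper semicontinuous, monotone and homogeneous of degree one. Define the affine invariant
$$\Lambda(B)=\sup\{\lambda(B,\operatorname{Cov}\mu):\mu\text{ is a probability measure on }B\}.$$
The covariance of a mixture dominates the corresponding mixture of covariances. Hence $\lambda(B,\Sigma)\le\Lambda(B)$ on the convex hull $\mathcal C$ of these covariance matrices, which is compact.

We use the following standard facts for positive definite $\Sigma$ [7, Chapters 3 and 8; 10, Chapter VII].

- The infimum is a simple eigenvalue. Its normalized eigenfunction $\varphi$, the *ground state*, is smooth and positive in the interior of $B$, and solves $-\operatorname{div}(\Sigma\nabla\varphi)=\lambda(B,\Sigma)\varphi$.
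- Since $B$ is convex, the extension of $\varphi$ by zero is Lipschitz. This follows from barriers at supporting hyperplanes and the interior gradient estimate.
- The eigenvalue is differentiable in $\Sigma$, with gradient $J=\int\nabla\varphi\nabla\varphi^{\mathsf T}$.

**Theorem 4.1.** *For every fixed convex body $B$, if $\alpha\to0$ and (1) holds, then*
$$\ln T(B^n,\epsilon,\alpha)=(8\Lambda(B)+o(1))\frac{n\epsilon^2}{\alpha^4}.$$

*Proof.* A coordinate is now a vector in $\mathbb R^d$, and $\langle\mathbf x,\mathbf y\rangle=\frac1n\sum_ix_i\cdot y_i$. Constants may depend on $B$. Let $\Sigma_0$ be the covariance of the uniform measure on $B$.

**Lower bound.** Mix a nearly optimal measure with the uniform one. This gives a measure $\mu$ with positive definite covariance and $\lambda(B,\operatorname{Cov}\mu)\ge(1-\eta)\Lambda(B)$. By Carathéodory's theorem we may take $\mu$ finitely supported. Choose affine coordinates in which $\mu$ has mean zero and covariance $\mathrm{Id}$. The origin is then interior to $B$.

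We follow the proof of Theorem 3.2, drawing the $\theta_i$ independently from $\mu$. Let $\varphi$ be the ground state of $(1+2\eta)B$ for $\Sigma=\mathrm{Id}$. Its eigenvalue is $\omega^2=\lambda(B,\mathrm{Id})/(1+2\eta)^2$. Let $\psi$ be a smooth compactly supported vector field that equals $-\nabla\varphi/(\omega\varphi)$ on $(1+\eta)B$. On that set,
$$\operatorname{div}\psi=\omega(1+|\psi|^2).$$

To construct $V$, let $V_1$ be a sufficiently fine mollification of the squared distance to $(1+\eta/2)B$. It is convex with bounded Hessian, vanishes on $B$, and is positive on the boundary of $(1+\eta)B$. The function $W_1=u\cdot\nabla V_1-V_1$ is nonnegative and nondecreasing along rays. On that boundary $W_1\ge V_1/\eta$, by convexity and $V_1(u/(1+\eta))=0$. Let $V$ be a small multiple of $|u|^2$ plus a large multiple of $V_1$. Then (4) and (5) hold with $B$, the Hessian of $V$ and $\operatorname{div}\psi$ in place of $[-1,1]$, $V''$ and $\psi'$.

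The rest of that proof uses the distribution of $\theta$, beyond its boundedness, in only two places.

- In (10), the sum $nM_\theta=\sum_i\theta_i\cdot\xi_i$ has bounded terms and variance at most $n/(4\omega^2)$. By Bernstein's inequality, the first condition fails with probability at most $2e^{-n\tau^2/(2+C\tau)}$. The other two conditions follow from Hoeffding's inequality after enlarging $C$.
- In (11), $\psi'$ is now the Jacobian. The average $\frac1n\sum_i\theta_i^{\mathsf T}\psi'(u_i)\theta_i$ has bounded independent terms and mean $\overline{\operatorname{div}\psi}(\mathbf u)\ge(1-\eta)D$. It is within $C\tau$ of this mean except with probability $2e^{-n\tau^2/2}$, and then (11) holds.

We obtain the exponent $(1-O(\eta))\,8\omega^2n\epsilon^2/\alpha^4$, where $\omega^2\ge(1-O(\eta))\Lambda(B)$.

**Upper bound.** Let $\Sigma^*$ maximize $\lambda(B,\Sigma+\eta\Sigma_0)$ over $\Sigma\in\mathcal C$. Let $\varphi$ and $J$ correspond to $\Sigma^*+\eta\Sigma_0$. First-order optimality gives, for all $\Sigma\in\mathcal C$,
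$$\operatorname{tr}(J\Sigma)\le\operatorname{tr}(J\Sigma^*)\le\lambda(B,\Sigma^*+\eta\Sigma_0)\le(1+\eta)\Lambda(B)=:\lambda.$$
The matrix $J$ is positive definite, because $\varphi$ is nonzero and compactly supported. Change affine coordinates, keeping $\int\varphi^2=1$, so that $J=\lambda\,\mathrm{Id}$ and $\varphi^2$ has mean zero. The traces above are invariant under this change, so (P1)–(P3) hold.

The proof of Theorem 3.3 now applies with the grid $(c\epsilon\mathbb Z^d)^n$, where $c$ is small enough that every translate of $B/2$ meets $c\mathbb Z^d$. It gives the exponent $(1+O(\eta))\,8\lambda n\epsilon^2/\alpha^4$. Letting $\eta\to0$ completes the proof. $\square$

### 4.2 The Euclidean ball

On the ball the path can start from a better position, and the algorithm then matches Theorem 3.1 at every accuracy.

**Theorem 4.2.** *Let $K$ be the Euclidean ball and fix $\alpha\in(0,1/2)$. If $\epsilon\to0$ and $n\epsilon^2/\ln n\to\infty$, then with $I$ as in (3),*
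$$\ln T(K,\epsilon,\alpha)=(1+o(1))\,I(\alpha)\,n\epsilon^2.$$

*Proof.* The lower bound is Theorem 3.1. For the upper bound, fix $\beta<\alpha$, take $b$ and $\varrho$ from (3), and put
$$\nu=\frac b{\sqrt{1-2b}},\qquad a=\sqrt{1+\nu^2}=\frac{1-b}{\sqrt{1-2b}}.$$
We run the algorithm of Section 3.3 with $s=\epsilon/\varrho$ and $t_0=a+\nu+2\eta$. We let $m$ be the first index with $t_m\ge\beta/\varrho$. Since $a+\nu=b/\varrho<\beta/\varrho$, we have $t_m\to\beta/\varrho$ for small $\eta$. Also $ms^2\to0$. Three ingredients change.

- The vector $\mathbf Z$ is a standard Gaussian conditioned on $\|\mathbf Z\|\le1$, an event whose probability is bounded below by an absolute constant. In Claim 3.4, $\mathbf Y$ is an unconditioned standard Gaussian. The weight $w_{\mathbf u}$ is at most a constant times the likelihood ratio of a Gaussian shift, so $\mathbb Ew_{\mathbf u}^{1+\eta}\le Ce^{\eta(1+\eta)n\|\mathbf u\|^2/2}$. The claim therefore holds with $\lambda=1/4$ and without any condition on individual coordinates.
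- The map $\chi$ is the projection onto $\eta K$. Every distribution on $K$ has variance at most 1 in the norm $\|\cdot\|$, so Claim 3.5 holds and $\|\mathbf R\|\le\eta/2$ with probability at least $1/2$. On this event the terms involving $e$ in (13) vanish for $\mathbf v=\mathbf v_j$, and all pairs $(j,\mathbf v_j)$ are testable.
- The set $S_0$ is an $(\epsilon/2)$-net of $K$ of size at most $(6/\epsilon)^n$.

It remains to check that (14) forces the recorded point to be good. With probability $1-o(1)$ we have $|\langle\mathbf Z,\mathbf v^*\rangle|\le\eta$. In that case $\mathbf y_0+\mathbf Z-\nu\mathbf v^*\in(a+2\eta)K$, and convexity gives
$$t_0f\big((\mathbf y_0+\mathbf Z)/t_0\big)\le a+2\eta+\nu f(\mathbf v^*).$$
Hence $\tilde P(t_0,\mathbf y_0)\le a+2\eta+t_0L+o(1)$. Substituting into (14) and using (12), we get
$$f(\mathbf y_m/t_m)-\inf f\le\frac\varrho\beta\Big(a+\frac{\beta^2-b^2}{2\varrho}\Big)+O_\beta(\eta)+o(1).$$
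Since $\varrho a=b(1-b)$ and $\beta^2=2b-3b^2$, the main term equals $\beta$. So the point is good for small $\eta$ and large $n$. The exponent is $\kappa=(1+2\eta)^3I(\beta)n\epsilon^2$. Let $\eta\to0$ and then $\beta\to\alpha$. $\square$

## 5 Optimization over assignments

Singer and Vondrák also consider the polytope $P_{n,k}$ of fractional assignments of $n$ items to $k$ agents. It is a product of $n$ simplices, and its constant can be identified. Let $B_k\subset\mathbb R^{k-1}$ be the regular simplex centered at the origin with circumradius $\sqrt{k-1}$. Let $\lambda_k$ be the first Dirichlet eigenvalue of the Laplacian on $B_k$.

**Theorem 5.1.** *For fixed $k\ge2$, if $\alpha\to0$ and (1) holds, then*
$$\ln T(P_{n,k},\epsilon,\alpha)=(8\lambda_k+o(1))\frac{n\epsilon^2}{\alpha^4}.$$

*Proof.* By Theorem 4.1 it suffices to show that $\Lambda(B_k)=\lambda_k$. The covariance $\Sigma$ of any measure on $B_k$ has trace at most $k-1$. The symmetry group of the simplex acts irreducibly, so averaging $\Sigma$ over it gives $t\,\mathrm{Id}$ with $t\le1$. By invariance and concavity, $\lambda(B_k,\Sigma)\le t\lambda_k\le\lambda_k$. The uniform measure on the vertices has covariance $\mathrm{Id}$ and attains this bound. $\square$

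For $k=2$ we recover $2\pi^2$. An equilateral triangle of side $\ell$ has first eigenvalue $16\pi^2/(3\ell^2)$ [8], so for three agents the constant is $64\pi^2/9$.
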